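# Likelihood Matching Recovers Likelihood Ratios and the Cramér–Rao Bound at a Sharp Second-Order Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much of the likelihood survives when each reverse transition of a diffusion model is replaced by the Gaussian with the same mean and covariance, as in Likelihood Matching (LM). Consider $N$ transitions on a grid of relative mesh $\kappa$, with one noising path per observation. For any two distributions on $\mathbb R^d$ and any sample size $n$, the LM log-likelihood ratio is within $O_P(\kappa\{d+\log(nN/\kappa)\})$ of the exact path log-likelihood ratio, unless the data reject the alternative outright. No smoothness or moment condition is needed. In regular parametric families, the LM estimator is consistent and asymptotically normal on every fixed grid. Discretization costs it a fraction $\tilde O(\kappa^2d^2)$ of the Fisher information, which improves to $O(\kappa^2)$ for log-concave data in any dimension. A matching lower bound shows that the order $\kappa^2d^2$ is sharp, and that matching the means alone loses a fraction of order at least $\kappa d$.

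## 1 Introduction

Diffusion models learn a distribution by learning to reverse a noising process (Ho et al., 2020; Song et al., 2021). Their training objectives stand in for the likelihood, so it is natural to ask whether they inherit its statistical optimality. Classical score matching does not (Koehler et al., 2023). Denoising score matching does so asymptotically, provided that its integrals over time and noise are evaluated exactly (Chewi et al., 2025). An implemented objective, however, evaluates the model at finitely many noisy points per observation.

Qian et al. (2025) proposed Likelihood Matching to bring such an objective closer to the likelihood. It scores a discretely observed noising path with Gaussian transitions whose means and covariances come from the score and the Hessian. Their motivation was the efficiency of maximum likelihood. Their statistical guarantee is consistency as both the sample size and the number of steps grow, under the assumption that the Gaussian approximation is uniformly accurate over all paths. Whether LM is efficient, and what the Hessian contributes, remained open.

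Existing discretization bounds do not answer this question. They give an additive error for each path, and these errors accumulate over $n$ paths. We prove a *relative* bound: the error made in comparing two models is proportional to the distance between them. The main contributions are as follows.

- **Likelihood ratios.** With $\tilde O(d/\varepsilon)$ transitions, LM reproduces the log-likelihood ratio of a whole sample to accuracy $\varepsilon$, for any pair of distributions that the data do not clearly separate. The sample size enters only through logarithms (Theorem 5.1 and Corollary 5.2).
- **Efficiency.** The LM estimator loses a fraction $O(\kappa^2L^2)$ of the Fisher information to discretization. Here $L=\tilde O(d)$ for all data and $L=1$ for log-concave data. For product laws, and for Gaussian mixtures with a common covariance and any separation, $L$ is logarithmic (Theorem 5.4).
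- **Sharpness.** In a problem of estimating one mixing weight, every martingale estimating function quadratic in the increments loses a fraction $\Omega(\kappa^2d^2)$. Every linear one loses $\Omega(\kappa d)$ (Theorem 5.5).

All proofs are in Appendix A.

## 2 Related Works

**Efficiency of Score Matching.** Koehler et al. (2023) tie the efficiency of score matching to isoperimetry. Qin and Risteski (2024) and Lütke Schwienhorst et al. (2026) show that annealing or diffusion repairs its failure on mixtures. The closest result to ours is that of Chewi et al. (2025), who prove asymptotic efficiency of the exactly integrated DDPM objective in regular families. We treat an objective with finitely many evaluations and find the exact worst-case order of its information loss. Our likelihood-ratio theorem also holds at every sample size and needs no regularity.

**Reverse Covariance and Discretization.** Bao et al. (2022) derive the optimal reverse covariance. The path KL divergence of the covariance-matched chain is bounded by $\tilde O(d^6/N^2)$ in Qian et al. (2025), and by $O(D^6/N^2)$ for data of radius $D$ in Akhtar et al. (2026). Applied to a sample of size $n$, these additive bounds require $N\gg\sqrt n$. Chen et al. (2026) obtain high-accuracy *sampling* in $\tilde O(d)$ steps by correcting the Gaussian transitions with rejection. We leave the transitions uncorrected and study inference.

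**Quasi-Likelihood for Diffusions.** Quasi-likelihood goes back to Wedderburn (1974). Martingale estimating functions for discretely observed diffusions, and their optimality for small steps, were developed by Bibby and Sørensen (1995) and Jacobsen (2001). That theory fixes the dimension and assumes smooth coefficients. Our bounds are explicit in the dimension and uniform over data distributions.

**Tools.** We use the stochastic localization form of the reverse process (Eldan, 2013; El Alaoui and Montanari, 2022), and the idea of reverse Poincaré inequalities (Bakry et al., 2014). Lemma A.3 follows the argument for mixtures in Chen et al. (2021). Xun and Price (2026) used random codebooks to prove sampling lower bounds, and Wang and Zhang (2026) combined codebooks of all sizes. Our hard instance adapts these constructions.

## 3 Background and Motivations

### 3.1 Notations

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm of a tensor, and $\|\cdot\|_a$ for the $L^a$ norm of a random variable. The Gaussian density is $\varphi(\cdot\,;\mu,\Sigma)$, and $\gamma$ denotes the standard Gaussian law or its density. The Hellinger distance is given by $\mathrm H^2(p,q)=\int(\sqrt p-\sqrt q)^2$. A random vector $\xi$ has Poincaré constant at most $c_P$ if $\operatorname{Var}g(\xi)\le c_P\mathbb E|\nabla g(\xi)|^2$ for all smooth square-integrable $g$. The letters $C,c$ denote positive universal constants, and $\tilde O$ hides logarithms.

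### 3.2 Preliminaries and Motivations

Let $X=X_0\sim q$ follow the forward equation $dX_t=-\frac12\beta_tX_t\,dt+\sqrt{\beta_t}\,dW_t$. Put $a_t=\exp(-\frac12\int_0^t\beta)$ and $\sigma_t^2=1-a_t^2$. We index time by the signal-to-noise ratio $\lambda=a_t^2/\sigma_t^2$ and set $Y_\lambda=a_tX_t/\sigma_t^2$. Comparing means and covariances given $X$ shows that

$$Y_\lambda=\lambda X+B_\lambda ,$$

where $B$ is a Brownian motion independent of $X$. Increasing $\lambda$ runs the diffusion in reverse. Let $q_\lambda$ be the density of $Y_\lambda$, and let $\mathcal F_\lambda=\sigma(Y_s:s\le\lambda)$.

Given $\mathcal F_\lambda$ with $Y_\lambda=y$, the posterior of $X$ is proportional to $e^{\langle x,y\rangle-\lambda|x|^2/2}q(dx)$. It has all moments. Its mean and covariance are determined by the score and the Hessian:

$$m_\lambda(y)=y/\lambda+\nabla\log q_\lambda(y),\qquad \Sigma_\lambda(y)=I_d/\lambda+\nabla^2\log q_\lambda(y).$$

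Fix a grid $0<\lambda_0<\dots<\lambda_N<\infty$, with steps $h_k=\lambda_{k+1}-\lambda_k$ and *mesh*

$$\kappa=\max_k h_k/\lambda_k .$$

A geometric grid has $\kappa=e^{R/N}-1\approx R/N$, where $R=\log(\lambda_N/\lambda_0)$. We abbreviate the subscript $\lambda_k$ to $k$ in $Y$, $m$, $\Sigma$, $\mathcal F$ and, below, $M$.

For two data laws $p$ and $q$, the exact log-likelihood ratio of the $N$ reverse transitions telescopes to

$$\Lambda^*=\log\frac{q_{\lambda_N}}{p_{\lambda_N}}(Y_N)-\log\frac{q_{\lambda_0}}{p_{\lambda_0}}(Y_0).\tag{1}$$

The first term is the log-likelihood ratio of the slightly noised observation. The second is negligible when $\lambda_0$ is small. We ask how well Gaussian transitions reproduce (1).

## 4 Methodology

### 4.1 Quasi-Maximum Likelihood Estimation

Given $\mathcal F_k$, the normalized innovation is

$$\xi_k=\frac{Y_{k+1}-Y_k-h_km_k}{\sqrt{h_k}}=Z+\sqrt{h_k}\,(X-m_k),$$

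where $Z\sim\gamma$ is independent of $X$. It has mean zero and covariance $\Omega_k=I_d+h_k\Sigma_k\succeq I_d$. The LM log quasi-likelihood of one path is

$$\ell(q)=\sum_{k=0}^{N-1}\log\varphi\big(Y_{k+1};\,Y_k+h_km_k,\;h_k\Omega_k\big).\tag{2}$$

Up to sign and a constant free of $q$, this is the objective of Qian et al. (2025), stopped at a positive noise level. As in their consistency theorem, each candidate law supplies its own score and Hessian. Given $n$ observations, we draw one independent path for each and add the objectives. The subscript $n$ indicates such a sum.

### 4.2 The Quasi-Score as an Approximate Projection

Perturb $q$ along a smooth curve with Fisher score $f(X)$. Define

$$u_\lambda(y)=\mathbb E[f(X)\mid Y_\lambda=y],\qquad M_\lambda=u_\lambda(Y_\lambda),\qquad \Delta_k=M_{k+1}-M_k .$$

The process $M$ is a martingale, and the derivative of the exact path log-likelihood is $M_N-M_0=\sum_k\Delta_k$.

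The derivatives of $\sqrt{h_k}\,m_k$ and $\Omega_k$ are the conditional covariances of $f$ with $\xi_k$ and $\xi_k\xi_k^\top$. Hence the derivative of (2) is the *quasi-score* $\psi=\sum_k\Pi_k\Delta_k$. Dropping the index $k$, and with expectations conditional on $\mathcal F_k$,

$$\Pi g=\big\langle\Omega^{-1}\mathbb E[g\xi],\xi\big\rangle+\tfrac12\big\langle\Omega^{-1}\mathbb E[g(\xi\xi^\top-\Omega)]\Omega^{-1},\ \xi\xi^\top-\Omega\big\rangle.\tag{3}$$

If $\xi$ were Gaussian, $\Pi$ would be the orthogonal projection onto centered quadratic polynomials. The following definition measures the step length below which this is nearly true.

**Definition 4.1.** A law $q$ has *scale* $(L,\eta)$, with $L\ge1$ and $0\le\eta<1$, if for every $\lambda>0$ there is a set $G_\lambda$ such that:

- $\mathbb P(Y_\lambda\in G_\lambda)\ge1-\eta$;
- for all $y\in G_\lambda$ and $0<s\le\lambda/L$, the vector $Z+\sqrt s\,(X-m_\lambda(y))$ has Poincaré constant at most $3$, where $X$ follows the posterior at $y$.

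**Proposition 4.2.** *Let $0<\eta<1$. The law $q$ has scale $(L,\eta)$ with*

1. *$L=400\{d+\log(1/\eta)\}$, for every $q$;*
2. *$L=400\log(ed/\eta)$, if $q$ is a product law;*
3. *$L=400\log(eK/\eta)$, if $q$ is a mixture of $K$ Gaussians with a common covariance.*

*Every log-concave law has scale $(1,0)$.*

The next proposition is the basis of all our upper bounds.

**Proposition 4.3.** *If $q$ has scale $(L,\eta)$, $\kappa L\le1$ and $f\in L^3(q)$, then*

$$\mathbb E\{\psi-(M_N-M_0)\}^2\le C(\kappa L)^2\|f\|_2^2+CNd^4\eta^{1/6}\|f\|_3^2 .$$

No smoothness of $f$ is required. The error in one step is controlled by the third derivative of $u_\lambda$. That derivative is in turn controlled by the information about $f$ revealed during the next $\lambda/L$ units of time. The total information is at most $\|f\|_2^2$, so the leading term has no factor for the length of the time range.

## 5 Theoretical Analysis

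We first compare two arbitrary laws. Let the data be drawn from $p$, and put

$$\hat\Lambda_n=\ell_n(q)-\ell_n(p),\qquad \Lambda_n=\sum_{i=1}^n\log\frac{dq}{dp}(X^{(i)})\in[-\infty,\infty).$$

Here $dq/dp$ is the density of the absolutely continuous part. Thus $\Lambda_n$ is the log-likelihood ratio of the clean data, and $\Lambda_n^*$ is that of the reverse paths.

**Theorem 5.1 (Matching of Likelihood Ratios).** *There is a universal $C_0$ such that the following holds for all laws $p,q$ on $\mathbb R^d$, all $n\ge1$ and all grids with $\kappa\le1$.*

*(a) Let $L=C_0\{d+\log(nN/\kappa)\}$. If $\kappa L\le1$, then*

$$\mathbb E\big[e^{\Lambda_n/2}(\hat\Lambda_n-\Lambda_n^*)^2\big]\le C(\kappa L)^2 .$$

*(b) Suppose that $q\ge e^{-B}p$ with $B\ge1$, and let $L=C_0\{d+B+\log(nN/\kappa)\}$. If $\kappa L\le1$, then*

$$\mathbb E(\hat\Lambda_n-\Lambda_n^*)^2\le CB^2(\kappa L)^2\{1+n\mathrm H^2(p,q)\}^2 .$$

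By part (a), $\hat\Lambda_n-\Lambda_n^*=O_P(\kappa L)$ on any event where $\Lambda_n$ is bounded below. This covers all local alternatives in regular models. It also covers non-smooth families, overfitted mixtures and laws without densities. Part (b) treats distant alternatives, with an error relative to $n\mathrm H^2$, the natural size of the log-likelihood ratio.

Under mild conditions, the two ends of the grid can be accounted for as well.

**Corollary 5.2.** *Suppose that $p$ and $q$ have densities, second moments at most $S$, and $4\int|\nabla\sqrt p|^2\le F$, $4\int|\nabla\sqrt q|^2\le F$. In the setting of Theorem 5.1(a), for $0<x\le1$ and $z\ge0$,*

$$\mathbb P\big(|\hat\Lambda_n-\Lambda_n|>x,\ \Lambda_n\ge-z\big)\le \frac{Ce^{z}}{x^2}\Big\{(\kappa L)^2+n\lambda_0S+\frac{nF}{\lambda_N}\Big\}.$$

Take a geometric grid with $\lambda_0=\varepsilon^2/(nS)$ and $\lambda_N=nF/\varepsilon^2$. Then $N=\tilde O(d/\varepsilon)$ transitions give the log-likelihood ratio of the *clean* sample to accuracy $O_P(\varepsilon)$. The quantities $n$, $S$ and $F$ appear only inside logarithms.

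We next turn to estimation in a family $\{q_\theta\}$ with true parameter $\theta^*$.

**Assumption 5.3 (Regular Family).** The parameter set $\Theta$ is a compact convex subset of a Euclidean space, with $\theta^*$ in its interior. The $q_\theta$ are distinct laws with positive densities relative to a common measure, and each of their moments is bounded over $\Theta$. The map $\theta\mapsto\log q_\theta(x)$ is $C^2$, with first and second derivatives bounded by a fixed polynomial in $|x|$. The Fisher information $\mathcal I=\mathbb E ff^\top$, where $f=\partial_\theta\log q_{\theta^*}(X)$, is nonsingular.

Let $\mathcal I_\lambda=\mathbb EM_\lambda M_\lambda^\top$ be the Fisher information of $Y_\lambda$. It tends to $\mathcal I$ as $\lambda\to\infty$ and to $0$ as $\lambda\to0$. Let $\tau=\sup_{v\ne0}\|v^\top f\|_3^2/\|v^\top f\|_2^2$, which is finite.

**Theorem 5.4 (Efficiency under the Oracle Model).** *Under Assumption 5.3, fix any grid with $N\ge1$, and let $\hat\theta_n$ maximize $\ell_n(q_\theta)$. Then*

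$$\sqrt n(\hat\theta_n-\theta^*)\Rightarrow\mathcal N(0,\mathcal I_{\rm LM}^{-1})$$

*for a nonsingular matrix $\mathcal I_{\rm LM}$. If $q_{\theta^*}$ has scale $(L,\eta)$ with $\kappa L\le1$ and $Nd^4\eta^{1/6}\tau\le\kappa^2$, then*

$$0\preceq\mathcal I-\mathcal I_{\rm LM}\preceq(\mathcal I-\mathcal I_{\lambda_N})+\mathcal I_{\lambda_0}+C(\kappa L)^2\,\mathcal I .$$

The first two terms are the information outside the range of the grid. The last is the cost of the Gaussian approximation. Proposition 4.2 gives the following values of $L$.

| True law $q_{\theta^*}$ | $L$ |
|---|---|
| Arbitrary | $O(d+\log(N\tau/\kappa))$ |
| Product | $O(\log(dN\tau/\kappa))$ |
| $K$ Gaussians with a common covariance | $O(\log(KdN\tau/\kappa))$ |
| Log-concave | $1$ |

Only the true law needs the stated structure. No isoperimetric constant of the data enters, and the number of parameters enters only through $\log\tau$. No relation between $N$ and $n$ is needed. For log-concave data in any dimension, $O(1+R/\sqrt\varepsilon)$ transitions make the last term at most $\varepsilon\mathcal I$.

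Finally, we show that the quadratic rate and its dependence on $d$ cannot be improved. Let $\mathcal P_r$ be the class of square-integrable sums $\Phi=\sum_k\Phi_k$ in which $\Phi_k$ is a polynomial of degree at most $r$ in $Y_{k+1}$, has $\mathcal F_k$-measurable coefficients, and satisfies $\mathbb E[\Phi_k\mid\mathcal F_k]=0$.

The LM quasi-score belongs to $\mathcal P_2$. Setting the Hessian to zero in (2) gives the score matching special case of Qian et al. (2025), whose quasi-score belongs to $\mathcal P_1$ under any state-dependent weighting. For a scalar parameter, the information of $\Phi$ is $\mathcal I(\Phi)=(\mathbb E\Phi f)^2/\mathbb E\Phi^2$, the inverse of the sandwich variance.

**Theorem 5.5 (Lower Bounds).** *There are universal constants $d_0,\kappa_0,\alpha,c>0$ with the following property. Let $d\ge d_0$, and take a geometric grid with $\kappa\le\kappa_0$, $\lambda_0\le1$ and $\lambda_N\ge2$. Then there are mutually singular laws $\nu_0,\nu_1$ on $\mathbb R^d$ such that, in the family $q_\theta=(1-\theta)\nu_0+\theta\nu_1$ at $\theta^*=\alpha$,*

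$$\sup_{\Phi\in\mathcal P_r}\mathcal I(\Phi)\le\mathcal I_{\lambda_N}-\mathcal I_{\lambda_0}-c\min\{1,\kappa d\}^r\,\mathcal I,\qquad r=1,2 .$$

This family satisfies Assumption 5.3 on $[\alpha/2,2\alpha]$, with $\tau$ a universal constant. Suppose that $\log(N/\kappa)\le d$ and $\kappa d\le c$. Over families with $\tau$ bounded, the worst-case discretization loss of LM is then of order exactly $(\kappa d)^2$, and no other member of $\mathcal P_2$ improves this order. To make the loss at most $\varepsilon$ on a geometric grid, LM needs $\tilde\Theta(Rd/\sqrt\varepsilon)$ transitions, whereas matching means alone needs $\Omega(Rd/\varepsilon)$.

## 6 Conclusion

Gaussian reverse transitions with matched covariance preserve likelihood ratios and Fisher information up to a relative error that is essentially independent of the sample size. The worst-case information loss has order $(\kappa d)^2$, against at least $\kappa d$ without the covariance. For log-concave data the dimension disappears.

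The results concern models that supply their exact score and full Hessian. They do not cover low-rank Hessian approximations or unconstrained networks. The lower bound concerns martingale estimating functions on one path, and does not apply to objectives that average over many noise draws. The efficiency of LM with very few transitions, averaged over unlimited random grids, remains open.

## References

- Akhtar, M. S., El Gadarri, A., Farias, V. F., and Jozefiak, A. D. (2026). The value of covariance matching in Gaussian DDPMs and the Lanczos sampler. arXiv:2605.22723.
- Bakry, D., Gentil, I., and Ledoux, M. (2014). *Analysis and Geometry of Markov Diffusion Operators*. Springer.
- Bao, F., Li, C., Sun, J., Zhu, J., and Zhang, B. (2022). Estimating the optimal covariance with imperfect mean in diffusion probabilistic models. *ICML*.
- Bibby, B. M. and Sørensen, M. (1995). Martingale estimation functions for discretely observed diffusion processes. *Bernoulli*, 1.
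- Chen, F., Chewi, S., Daskalakis, C., and Rakhlin, A. (2026). High-accuracy sampling for diffusion models and log-concave distributions. arXiv:2602.01338.
- Chen, H.-B., Chewi, S., and Niles-Weed, J. (2021). Dimension-free log-Sobolev inequalities for mixture distributions. *J. Funct. Anal.*, 281.
- Chewi, S., Kalavasis, A., Mehrotra, A., and Montasser, O. (2025). DDPM score matching and distribution learning. arXiv:2504.05161.
- El Alaoui, A. and Montanari, A. (2022). An information-theoretic view of stochastic localization. *IEEE Trans. Inf. Theory*, 68.
- Eldan, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.*, 23.
- Ho, J., Jain, A., and Abbeel, P. (2020). Denoising diffusion probabilistic models. *NeurIPS*.
- Jacobsen, M. (2001). Discretely observed diffusions: classes of estimating functions and small Δ-optimality. *Scand. J. Statist.*, 28.
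- Koehler, F., Heckett, A., and Risteski, A. (2023). Statistical efficiency of score matching: the view from isoperimetry. *ICLR*.
- Lütke Schwienhorst, B., Klein, N., and Lederer, J. (2026). Diffusion-based denoising beats vanilla score matching in parameter estimation: a theoretical explanation. arXiv:2605.22950.
- Qian, L., Su, W., Huang, Y., and Chen, S. X. (2025). Likelihood matching for diffusion models. arXiv:2508.03636.
- Qin, Y. and Risteski, A. (2024). Fit like you sample: sample-efficient generalized score matching from fast mixing diffusions. *COLT*.
- Song, Y., Sohl-Dickstein, J., Kingma, D. P., Kumar, A., Ermon, S., and Poole, B. (2021). Score-based generative modeling through stochastic differential equations. *ICLR*.
- Wang, S. and Zhang, X. (2026). Score accuracy and the query complexity of diffusion sampling. arXiv:2612.27482.
- Wedderburn, R. W. M. (1974). Quasi-likelihood functions, generalized linear models, and the Gauss–Newton method. *Biometrika*, 61.
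- Xun, Z. and Price, E. (2026). Query lower bounds for diffusion sampling. arXiv:2604.10857.

## Appendix A: Technical Results and Proofs

Let $\xi$ be a centered vector with covariance $\Omega$ and cumulant tensors $T_j$. For a symmetric tensor $a$ of order $j=1,2,3$, define the Appell polynomials

$$W_1(a)=\langle a,\xi\rangle,\quad W_2(a)=\langle a,\xi^{\otimes2}-\Omega\rangle,\quad W_3(a)=\langle a,\xi^{\otimes3}-3\Omega\otimes\xi-T_3\rangle .$$

They are centered. Moreover, $W_j(a)$ is the $j$-th derivative of $e^{\langle z,\xi\rangle}/\mathbb Ee^{\langle z,\xi\rangle}$ at $z=0$, contracted with $a$.

Put $\Gamma_\lambda(y)=1+\mathbb E[(\lambda|X-m_\lambda|^2)^4\mid Y_\lambda=y]$. The vector $\sqrt\lambda(X-m_\lambda)$ equals $-(Z'-\mathbb E[Z'\mid Y_\lambda])$ with $Z'=B_\lambda/\sqrt\lambda\sim\gamma$. Jensen's inequality therefore gives

$$\|\Gamma_\lambda(Y_\lambda)\|_6\le Cd^4.\tag{4}$$

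We use three lemmas, proved in Section A.7.

**Lemma A.1.** *If $\xi$ has Poincaré constant at most $3$, then $\|W_j(a)\|_2\le C\|a\|_F$ for $j\le3$. If $\xi=Z+V$ with $V$ centered and independent of $Z\sim\gamma$, then $\|W_j(a)\|_2^2\le C(1+\mathbb E|V|^4)\|a\|_F^2$ for $j\le2$.*

**Lemma A.2.** *Let $j\in\{1,2,3\}$. For $y\in G_\lambda$ and $s=\lambda/L$,*

$$s^j\|\nabla^ju_\lambda(y)\|_F^2\le C\operatorname{Var}(M_{\lambda+s}\mid Y_\lambda=y).$$

*For every $y$,*

$$\lambda^j\|\nabla^ju_\lambda(y)\|_F^2\le C\,\Gamma_\lambda(y)\,\mathbb E[f^2\mid Y_\lambda=y].$$

**Lemma A.3.** *If $V$ is independent of $Z\sim\gamma$ and $\mathbb Ee^{2|V|^2}\le1.1$, then $Z+V$ has Poincaré constant at most $2$.*

### A.1 Proof of Proposition 4.2

Let $X,X'$ be conditionally independent draws from the posterior given $Y_\lambda$. Suppose that

$$\mathbb E\exp(\lambda|X-X'|^2/16)\le e^{b}\quad\text{for some }b\ge1.\tag{5}$$

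By the inequalities of Jensen and Markov, with probability at least $1-\eta$ we have $\mathbb E[\exp(\lambda|X-m_\lambda|^2/16)\mid Y_\lambda]\le e^b/\eta$. Take $L=400\{b+\log(1/\eta)\}$, $s\le\lambda/L$ and $V=\sqrt s(X-m_\lambda)$. On this event, Jensen's inequality gives

$$\mathbb E[e^{2|V|^2}\mid Y_\lambda]\le(e^b/\eta)^{32/L}=e^{0.08}<1.1,$$

so Lemma A.3 applies.

*Arbitrary laws.* Both $(Y_\lambda-\lambda X)/\sqrt\lambda$ and $(Y_\lambda-\lambda X')/\sqrt\lambda$ have law $\gamma$. By the Cauchy–Schwarz inequality, the left side of (5) is at most $\mathbb Ee^{|Z|^2/4}=2^{d/2}$. Take $b=d$.

*Product laws.* Apply the one-dimensional case with $\eta/d$ to each coordinate. The posterior is a product, and the Poincaré inequality tensorizes.

*Mixtures.* Let the weights be $w_i$, the means $\mu_i$, the covariance $A$, and the component label $U$. Given $Y_\lambda$, the vector $X$ is the sum of $\tilde X=(I_d+\lambda A)^{-1}\mu_U$ and an independent Gaussian with covariance at most $I_d/\lambda$.

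Let $\varphi_i=\varphi(\cdot\,;\mu_i,A+I_d/\lambda)$ and $D_{ij}=(\mu_i-\mu_j)^\top(A+I_d/\lambda)^{-1}(\mu_i-\mu_j)$. Two posterior labels satisfy

$$\mathbb P(U=i,U'=j)=\int\frac{w_i\varphi_i\,w_j\varphi_j}{\sum_lw_l\varphi_l}\le\sqrt{w_iw_j}\int\sqrt{\varphi_i\varphi_j}=\sqrt{w_iw_j}\,e^{-D_{ij}/8}.$$

Also $\lambda|\tilde X-\tilde X'|^2\le D_{UU'}$ and $(\sum_i\sqrt{w_i})^2\le K$. Hence (5) holds for $\tilde X$ with $b=\log(eK)$. Poincaré constants add under convolution, so the Gaussian part contributes at most $s/\lambda\le1$.

*Log-concave laws.* The posterior is $\lambda$-strongly log-concave, so its Poincaré constant is at most $1/\lambda$ by the Brascamp–Lieb inequality. The required constant is at most $1+s/\lambda\le2$. ∎

### A.2 Proof of Proposition 4.3

The terms $\Delta_k-\Pi_k\Delta_k$ are martingale differences, so it suffices to add their second moments. Put $\epsilon_k=Lh_k/\lambda_k\le\kappa L\le1$.

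**Step 1: One transition.** Condition on $Y_k=y\in G_{\lambda_k}$ and drop the index $k$. Then $\Delta_k=g(\xi)$, where

$$g(\xi)=u_{\lambda_{k+1}}(y+hm+\sqrt h\,\xi)-u_{\lambda_k}(y).$$

By Lemma A.2, (4) and Hölder's inequality, the first three derivatives of $g$ are square integrable for almost every $y$.

Let $b=\mathbb E\nabla g$, $a=\frac12\mathbb E\nabla^2g$ and $\tilde g=g-W_1(b)-W_2(a)$. The function $\tilde g$, its gradient and its Hessian all have mean zero. Three applications of the Poincaré inequality give

$$\|\tilde g\|_2^2\le27\,\mathbb E\|\nabla^3g\|_F^2 .$$

By Lemma A.1 and duality, $|\mathbb E[\tilde g\xi]|+\|\mathbb E[\tilde g(\xi\xi^\top-\Omega)]\|_F\le C\|\tilde g\|_2$. Since $\Omega^{-1}\preceq I_d$, this yields $\|\Pi\tilde g\|_2\le C\|\tilde g\|_2$.

Next, use $\operatorname{Cov}(\xi^\top a\xi,\xi\xi^\top)=2\Omega a\Omega+T_4[a]$ in (3), where brackets denote contraction. We obtain

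$$\begin{aligned}
\Pi W_1(b)-W_1(b)&=\tfrac12W_2(\Omega^{-1}T_3[b]\Omega^{-1}),\\
\Pi W_2(a)-W_2(a)&=W_1(\Omega^{-1}T_3[a])+\tfrac12W_2(\Omega^{-1}T_4[a]\Omega^{-1}).
\end{aligned}\tag{6}$$

To bound the cumulants, consider the longer innovation $Z+\sqrt s(X-m)$ with $s=\lambda_k/L$, and mark its quantities by a prime. Its Poincaré constant is at most $3$, so $\Omega'\preceq3I_d$. For any vector $b$ and symmetric matrices $a,\bar a$, Lemma A.1 gives

$$|T_3'[b,a]|=|\mathbb EW_1'(b)W_2'(a)|\le C|b|\,\|a\|_F,$$

$$|T_4'[a,\bar a]|=|\mathbb EW_2'(a)W_2'(\bar a)-2\operatorname{tr}(\Omega'a\Omega'\bar a)|\le C\|a\|_F\|\bar a\|_F .$$

Gaussian noise has no cumulants of order $j\ge3$, so $T_j=(h/s)^{j/2}T_j'=\epsilon_k^{j/2}T_j'$. The right sides of (6) therefore have $L^2$ norm at most $C\epsilon_k^{3/2}(|b|+\|a\|_F)$. Altogether,

$$\|g-\Pi g\|_2^2\le C\,\mathbb E\big[\|\nabla^3g\|_F^2+\epsilon_k^3(|\nabla g|^2+\|\nabla^2g\|_F^2)\big].\tag{7}$$

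**Step 2: Bounding the derivatives by later information.** We have $\nabla^jg=h_k^{j/2}\nabla^ju_{\lambda_{k+1}}(Y_{k+1})$. If $Y_{k+1}\in G_{\lambda_{k+1}}$, Lemma A.2 bounds the integrand in (7) by

$$C\epsilon_k^3\operatorname{Var}(M_{\lambda_{k+1}(1+1/L)}\mid\mathcal F_{k+1}).$$

Otherwise it bounds the integrand by $C\Gamma_{\lambda_{k+1}}\mathbb E[f^2\mid\mathcal F_{k+1}]$.

If $Y_k\notin G_{\lambda_k}$, the second part of Lemma A.1 and duality give $\|g-\Pi g\|_2^2\le C\Gamma_{\lambda_k}\mathbb E[f^2\mid\mathcal F_k]$.

By (4) and Hölder's inequality with exponents $(6,6,3/2)$, each of these two exceptional cases contributes at most $Cd^4\eta^{1/6}\|f\|_3^2$ in expectation.

Let $\nu$ be the Stieltjes measure of the nondecreasing function $\lambda\mapsto\mathbb EM_\lambda^2$. Its total mass is at most $\|f\|_2^2$. We have shown that

$$\mathbb E(\Delta_k-\Pi_k\Delta_k)^2\le C\epsilon_k^3\,\nu\big((\lambda_{k+1},\lambda_{k+1}(1+1/L)]\big)+Cd^4\eta^{1/6}\|f\|_3^2.\tag{8}$$

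**Step 3: Summation.** Fix $\lambda$, and consider the indices $k$ for which the interval in (8) contains $\lambda$. The corresponding steps $[\lambda_k,\lambda_{k+1})$ are disjoint subsets of $[\lambda(1+1/L)^{-2},\lambda]$. Their total length is at most $2\lambda/L$, and each has $\lambda_k\ge\lambda/4$. Hence the sum of $\epsilon_k$ over these indices is at most $8$, and the sum of $\epsilon_k^3$ is at most $8(\kappa L)^2$. Integrating against $\nu$ completes the proof. ∎

### A.3 Proof of Theorem 5.1

Write $\mathrm H=\mathrm H(p,q)$, $\epsilon=\kappa L$ and $z=n\mathrm H^2$. In part (a), set $B=0$. For $C_0$ large, Proposition 4.2 shows that *every* law has scale $(L,\eta)$ for an $\eta$ such that $\delta=Nd^4\eta^{1/6}$ satisfies $\delta e^{B/3}n^{1/3}\le\kappa^2$. Define

$$\mathcal E=\epsilon^2\mathrm H^2+\delta e^{B/3}\mathrm H^{4/3},\qquad\text{so that}\qquad n\mathcal E\le\epsilon^2(z+z^{2/3}).\tag{9}$$

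**Step 1: Interpolation.** Identify $p,q$ with their densities relative to $p+q$. Let $p_w=(1-w)p+wq$, and let $P_w$ be the joint law of $X\sim p_w$ and its path. The Fisher score of this curve is $f_w=(q-p)/p_w$.

For each fixed path, the posterior moments and the noised densities under $p_w$ are smooth in $w\in[0,1]$. The error for one observation is therefore

$$D:=\ell(q)-\ell(p)-\Lambda^*=\int_0^1e_w\,dw,$$

where $e_w$ is the variable $\psi-(M_N-M_0)$ formed from $(p_w,f_w)$. It has mean zero under $P_w$.

Suppose that $(\sqrt p+\sqrt q)^2\le p_w/v$ for a number $v>0$. Then $|f_w|\le1/v$ and $\mathbb E_{P_w}f_w^2\le\mathrm H^2/v$. Proposition 4.3 gives

$$\|e_w\|_{L^2(P_w)}^2\le C\big(\epsilon^2\mathrm H^2v^{-1}+\delta\mathrm H^{4/3}v^{-4/3}\big).\tag{10}$$

**Step 2: Part (a).** By the Cauchy–Schwarz inequality we may take $v=w(1-w)$. Thus $\|e_w\|_{L^2(P_w)}\le C\sqrt{\mathcal E}\,v^{-2/3}$.

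Let $\mu$ be the measure $\sqrt{pq}$ on $X$, combined with the conditional law of the path. Its mass is $\rho=1-\mathrm H^2/2$. We have the pointwise inequalities

$$\sqrt{pq}\le\frac{p_w}{2\sqrt v},\qquad|\sqrt{pq}-p_w|\le\{(1-w)\sqrt p+w\sqrt q\}\,|\sqrt p-\sqrt q|\le\sqrt{p_w}\,|\sqrt p-\sqrt q| .$$

The first gives $\|e_w\|_{L^2(\mu)}\le C\sqrt{\mathcal E}\,v^{-11/12}$. The second gives

$$\Big|\int e_w\,d\mu\Big|=\Big|\int e_w\,(d\mu-dP_w)\Big|\le C\,\mathrm H\sqrt{\mathcal E}\,v^{-2/3}.$$

Both bounds are integrable in $w$. Hence $\int D^2d\mu\le C\mathcal E$ and $(\int D\,d\mu)^2\le C\mathrm H^2\mathcal E$.

The measure $\mu^{\otimes n}$ has density $e^{\Lambda_n/2}$ relative to $P_0^{\otimes n}$. The left side of (a) therefore equals

$$n\rho^{n-1}\!\int D^2d\mu+n(n-1)\rho^{n-2}\Big(\int D\,d\mu\Big)^2\le Ce^{-z/2}(1+z)\,n\mathcal E ,$$

where the second term is absent if $n=1$. By (9), this is at most $C\epsilon^2$.

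**Step 3: Part (b).** Put $b=1-w+e^{-B}$. Then $p_w\ge bp/2$ and $p_w\ge wq$, so we may take $v=wb/8$. Since $b\ge e^{-B}$, (10) gives $\|e_w\|_{L^2(P_w)}^2\le C\mathcal Ew^{-4/3}b^{-1}$.

Using $p\le2p_w/b$ and $p=p_w(1-wf_w)$, we obtain

$$\|e_w\|_{L^2(P_0)}\le\frac{C\sqrt{\mathcal E}}{w^{2/3}b},\qquad|\mathbb E_{P_0}e_w|=w\,|\mathbb E_{P_w}f_we_w|\le\frac{C\,\mathrm H\sqrt{\mathcal E}}{w^{2/3}b}.$$

Now $\int_0^1w^{-2/3}b^{-1}dw\le CB$. By independence, the left side of (b) is at most $n\mathbb ED^2+n^2(\mathbb ED)^2\le CB^2(1+z)\,n\mathcal E$. Apply (9). ∎

### A.4 Proof of Corollary 5.2

For any two laws $A,A'$ and $0<x\le1$, Markov's inequality for $(\sqrt{dA'/dA}-1)^2$ gives

$$A\big(|\log(dA'/dA)|>x\big)\le C\,\mathrm H^2(A,A')/x^2.\tag{11}$$

Write $\Lambda_n^*=\Lambda_n^N-\Lambda_n^0$ according to (1). We bound the three terms of

$$\hat\Lambda_n-\Lambda_n=(\hat\Lambda_n-\Lambda_n^*)-\Lambda_n^0-(\Lambda_n-\Lambda_n^N).$$

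The first is handled by Theorem 5.1(a) and Markov's inequality.

For the second, convexity of KL shows that $p_{\lambda_0}$ and $q_{\lambda_0}$ each have KL divergence at most $\lambda_0S/2$ from $\mathcal N(0,\lambda_0I_d)$. The squared Hellinger distance between their $n$-fold products is thus at most $2n\lambda_0S$, and (11) applies.

For the third, let $k(x,y)=\varphi(y;x,I_d/\lambda_N)$. Under $p$, the pair $(X,Y_N/\lambda_N)$ has density $P=p(x)k(x,y)$. Let $\bar p$ be its second marginal, and put $\tilde P=p(y)k(x,y)$ and $\bar P=\bar p(y)k(x,y)$. Then

$$\mathrm H^2(P,\tilde P)=\mathbb E_Z\!\int\big\{\sqrt{p(x+\lambda_N^{-1/2}Z)}-\sqrt{p(x)}\big\}^2dx\le\frac F{4\lambda_N}.$$

By data processing, $\mathrm H(\tilde P,\bar P)=\mathrm H(p,\bar p)\le\mathrm H(P,\tilde P)$. Hence $\mathrm H^2(P^{\otimes n},\bar P^{\otimes n})\le nF/\lambda_N$.

Define $Q,\bar Q$ from $q$ in the same way. On $\{\Lambda_n\ge-z\}$,

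$$\Lambda_n-\Lambda_n^N=\log(Q^{\otimes n}/\bar Q^{\otimes n})-\log(P^{\otimes n}/\bar P^{\otimes n}),$$

and $P^{\otimes n}\le e^zQ^{\otimes n}$ there. Apply (11) to each logarithm. ∎

### A.5 Proof of Theorem 5.4

**Step 1: Regularity of the objective.** Choose $r_0$ with $q_\theta(|X|\le r_0)\ge1/2$ for all $\theta$. The posterior weight is proportional to $e^{-\lambda|x-y/\lambda|^2/2}$. Hence the posterior probability of $\{|x-y/\lambda|>r_0+|y|/\lambda+r\}$ is at most $2e^{-\lambda r^2/2}$. All posterior moments are therefore bounded by polynomials in $|y|$, uniformly in $\theta$.

A polynomial times this weight is bounded. By Fubini's theorem along segments and Scheffé's lemma, $m_k$ and $\Sigma_k$ are $C^2$ in $\theta$ and can be differentiated under the integral. Their derivatives are polynomials in posterior expectations of products of $X$, $\partial\log q_\theta$ and $\partial^2\log q_\theta$.

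Since $\Omega_k\succeq I_d$, the objective $\ell(q_\theta)$ and its first two derivatives are bounded by a polynomial in $\max_k|Y_k|$. This envelope has all moments. The same differentiation argument, with the uniform moment bounds, gives $\mathbb Ef=0$.

**Step 2: Consistency and normality.** A Gaussian log-density is quadratic. Hence $\mathbb E\{\ell(q_{\theta^*})-\ell(q_\theta)\}$ is the sum over $k$ of the expected KL divergences between the two matched Gaussians.

If this sum vanishes, the two functions $m_{\lambda_0}$ coincide, and so do the two densities of $Y_0$. Gaussian convolution is injective, so $\theta=\theta^*$. The uniform law of large numbers now gives consistency.

Let $J$ be the Hessian of this sum at $\theta^*$. For a direction $v$, put $b_k=\operatorname{Cov}(v^\top f,\xi_k\mid\mathcal F_k)$ and $a_k=\operatorname{Cov}(v^\top f,\xi_k\xi_k^\top\mid\mathcal F_k)$. The Gaussian Fisher metric and (3) give

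$$v^\top Jv=\sum_k\mathbb E\big[b_k^\top\Omega_k^{-1}b_k+\tfrac12\operatorname{tr}\{(\Omega_k^{-1}a_k)^2\}\big].$$

The corresponding bilinear formula shows that $J=\mathbb E\psi f^\top$.

If $v^\top Jv=0$, then $b_0=0$, so $v^\top u_{\lambda_0}$ is constant and hence zero. Injectivity of Gaussian convolution gives $v^\top f=0$, so $v=0$. Thus $J$ is nonsingular, and so is $\mathcal V=\mathbb E\psi\psi^\top$. A Taylor expansion of the estimating equation and the central limit theorem yield the stated limit, with $\mathcal I_{\rm LM}=J\mathcal V^{-1}J$.

**Step 3: The information loss.** By least squares,

$$0\le v^\top(\mathcal I-\mathcal I_{\rm LM})v=\min_w\mathbb E(v^\top f-w^\top\psi)^2\le\mathbb E\{v^\top(f-\psi)\}^2 .$$

The decomposition $f-\psi=(f-M_N)+M_0+(M_N-M_0-\psi)$ is orthogonal. The first two terms have covariances $\mathcal I-\mathcal I_{\lambda_N}$ and $\mathcal I_{\lambda_0}$. Proposition 4.3 bounds the third.

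The limits of $\mathcal I_\lambda$ stated in Section 5 follow from martingale convergence. Indeed $Y_\lambda/\lambda\to X$, and $\mathcal F_{0+}$ is trivial because $Y$ is locally absolutely continuous with respect to Brownian motion. ∎

### A.6 Proof of Theorem 5.5

We first assume $\kappa d\le c_1$, for a small constant $c_1$ chosen below.

Let $\nu_0=\gamma$. Draw $x_j$ independently from $\gamma$ for $1\le j\le\lceil e^d\rceil$, and let $\nu_1=\sum_jw_j\delta_{x_j}$ with $w_j=1/(jA)$. The normalizing constant $A$ lies in $[d,d+2]$. Let $g$ be the indicator of the set of atoms. The Fisher score at $\theta^*=\alpha$ is $f=(g-\alpha)/\{\alpha(1-\alpha)\}$, and $\mathcal I=1/\{\alpha(1-\alpha)\}$.

Let $\mathcal D_k$ be the conditional squared $L^2$ distance, given $\mathcal F_k$, from $\mathbb E[g\mid\mathcal F_{k+1}]$ to the polynomials of degree at most $r$ in $\xi_k$. Martingale differences at different steps are orthogonal, so

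$$\sup_{\Phi\in\mathcal P_r}\mathcal I(\Phi)\le\mathcal I_{\lambda_N}-\mathcal I_{\lambda_0}-\mathcal I^2\sum_k\mathbb E\mathcal D_k.\tag{12}$$

**Step 1: An atom competes with the Gaussian component with probability at least $c/d$.** Fix $\lambda\in[1,2]$. Let $\bar m=y/(1+\lambda)$, $\gamma_y=\mathcal N(\bar m,I_d/(1+\lambda))$ and $\iota(x)=(d\gamma_y/d\gamma)(x)$. The posterior at $y$ is proportional to

$$(1-\alpha)\gamma_y+\alpha\sum_jw_j\iota(x_j)\delta_{x_j}.$$

Call $y$ *critical* if some index $i$ satisfies

1. $\frac12\le\alpha w_i\iota(x_i)/(1-\alpha)\le\frac{1+\alpha}2$;
2. $d/4\le|x_i-\bar m|^2\le d$;
3. $\sum_{j\ne i}w_j\iota(x_j)(1+d^{-3/2}|x_j-\bar m|^3)\le4$.

We compute probabilities jointly over the atoms and $Y_\lambda$. With probability $\alpha$ we have $X=x_i$, where $i$ is drawn from $(w_j)$. In that case $(x_i,Y_\lambda)$ is independent of $i$ and follows the Gaussian model, and the other atoms are independent of $(i,x_i,Y_\lambda)$.

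The sum in condition 3 then has conditional mean at most $2$. So condition 3 holds with conditional probability at least $1/2$.

The variable $\log\iota(x_i)$ is a sum of $d$ independent terms with bounded variance and mean $\frac12\log(1+\lambda)\in[0.34,0.55]$. Also $x_i-\bar m\sim\mathcal N(0,I_d/(1+\lambda))$. For large $d$, with probability at least $1/2$, condition 2 holds and $\log\iota(x_i)\in[0.3d,0.6d]$.

Given these values, condition 1 says that $i\in[j_0/(1+\alpha),j_0]$ for a number $j_0\in[e^{d/4},e^{0.7d}]$. This has probability at least $c\alpha/d$. Therefore

$$\mathbb P(Y_\lambda\text{ is critical})\ge c\alpha^2/d.\tag{13}$$

**Step 2: A derivative of order $r+1$ is large at a critical point.** Let $\lambda_k\in[1,2)$, let $Y_k=y$ be critical, and write $h=h_k$ and $\mu$ for the posterior. Put

$$D=|x_i-\bar m|,\quad v=(x_i-\bar m)/D,\quad\zeta=\langle X-\bar m,v\rangle/D,\quad\chi=\mathbf 1\{X=x_i\}.$$

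With $V=\sqrt h(X-m_k)$, conditions 1–3 give

$$|\mu(\chi)-\tfrac13|+\mu(g\ne\chi)\le C\alpha,\qquad\mu(|\zeta-\chi|^3)\le C(\alpha+d^{-3/2}),\qquad\mu(|V|^2)\le Chd.\tag{14}$$

Let $P$ be the density of $\xi=Z+V$, and let $\mu_\xi$ be the posterior after observing $\xi$. Since $V$ is centered, Jensen's inequality gives

$$P(\xi)/\gamma(\xi)=\mu\big(e^{\langle V,\xi\rangle-|V|^2/2}\big)\ge e^{-\mu(|V|^2)/2}\ge\tfrac12\tag{15}$$

when $c_1$ is small. Consequently $\mathbb E_{\xi\sim\gamma}\mu_\xi(\phi)\le2\mu(\phi)$ for every $\phi\ge0$. Moreover,

$$\mathbb E_\gamma|\mu_\xi(\chi)-\mu(\chi)|\le2\int\big|\mu\big[(\chi-\mu(\chi))\{\gamma(\xi-V)-\gamma(\xi)\}\big]\big|\,d\xi\le2\mu(|V|)\le C\sqrt{hd}.\tag{16}$$

Let $U(\xi)=\mu_\xi(g)$. Differentiating the exponential tilt gives

$$\partial_v^{r+1}U(\xi)=(\sqrt h\,D)^{r+1}\operatorname{cum}_\xi(g,\zeta,\dots,\zeta),$$

where $\operatorname{cum}_\xi$ is the joint cumulant under $\mu_\xi$, with $r+1\le3$ copies of $\zeta$.

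Replace $g$ and each $\zeta$ by $\chi$. By multilinearity and Hölder's inequality, the cumulant changes by at most $C\{t+t^3+\mu_\xi(g\ne\chi)\}$, where $t=\|\zeta-\chi\|_{L^3(\mu_\xi)}$. What remains is a cumulant of a Bernoulli variable with mean $\pi=\mu_\xi(\chi)$:

$$\pi(1-\pi)(1-2\pi)\quad(r=1),\qquad\pi(1-\pi)\{1-6\pi(1-\pi)\}\quad(r=2).$$

At $\pi=1/3$ these equal $2/27$ and $-2/27$. By (14)–(16), the $\gamma$-average of $\operatorname{cum}_\xi(g,\zeta,\dots,\zeta)$ is within $C\{(\alpha+d^{-3/2})^{1/3}+\sqrt{hd}\}$ of the corresponding value. Fix $\alpha$ and $c_1$ small, and then $d_0$ large, so that this error is at most $1/27$. Then

$$|\mathbb E_\gamma\partial_v^{r+1}U|\ge(hd/4)^{(r+1)/2}/27.\tag{17}$$

**Step 3: Duality and summation.** Let $T=\mathrm{He}_{r+1}(\langle v,\xi\rangle)\gamma(\xi)/P(\xi)$, where $\mathrm{He}_{r+1}$ is the Hermite polynomial. In $L^2(P)$, the function $T$ is orthogonal to every polynomial of degree at most $r$. By (15), $\mathbb E_PT^2\le2(r+1)!$. Gaussian integration by parts gives $\mathbb E_P[TU]=\mathbb E_\gamma\partial_v^{r+1}U$.

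By (17) and the Cauchy–Schwarz inequality, $\mathcal D_k\ge c(\kappa d)^{r+1}$ whenever $Y_k$ is critical.

At least $c/\kappa$ grid points lie in $[1,2)$. By (13), we can fix atoms for which the expected number of critical $Y_k$ among them is at least $c/(\kappa d)$. For these atoms, $\sum_k\mathbb E\mathcal D_k\ge c(\kappa d)^r$ for both $r=1$ and $r=2$. Inserting this in (12) proves the claim.

If $\kappa d>c_1$, carry out the construction in a coordinate subspace of dimension $d'=\lfloor c_1/\kappa\rfloor$. This is at least $d_0$ when $\kappa_0$ is small. The remaining coordinates of $Y$ are independent noise and $V$ lies in the subspace, so the proof is unchanged. It gives a loss of at least $c(\kappa d')^r\mathcal I\ge c'\mathcal I$. ∎

### A.7 Proofs of Auxiliary Lemmas

**Proof of Lemma A.1.** We have $\nabla W_1(a)=a$ and $\partial_iW_j(a)=jW_{j-1}(a[e_i])$ for $j=2,3$. Each $W_j$ is centered, so the Poincaré inequality and induction on $j$ prove the first claim.

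For the second claim, $\operatorname{Var}\langle a,\xi\rangle\le(1+\mathbb E|V|^2)|a|^2$. For a symmetric matrix $a$, write $\xi^\top a\xi=Z^\top aZ+2Z^\top aV+V^\top aV$. The three terms have variances at most $\|a\|_F^2$ times $2$, $4\mathbb E|V|^2$ and $\mathbb E|V|^4$, respectively. ∎

**Proof of Lemma A.2.** Condition on $Y_\lambda=y$, and let $\xi=Z+\sqrt s(X-m_\lambda)$. Shifting $y$ tilts the posterior exponentially, and the factor contributed by $Z$ cancels. Hence

$$u_\lambda(y+\sqrt s\,z)=\mathbb E[fe^{\langle z,\xi\rangle}]/\mathbb E[e^{\langle z,\xi\rangle}].$$

The vector $\xi$ determines $Y_{\lambda+s}$. Differentiating at $z=0$ therefore gives

$$s^{j/2}\langle\nabla^ju_\lambda(y),a\rangle=\mathbb E[fW_j(a)]=\mathbb E[(M_{\lambda+s}-M_\lambda)W_j(a)].$$

The Cauchy–Schwarz inequality and Lemma A.1 prove the first bound.

For the second, use the same identity with $\xi=\sqrt\lambda(X-m_\lambda)$ and $s=\lambda$. It gives $\lambda^{j/2}\langle\nabla^ju_\lambda(y),a\rangle=\mathbb E[fW_j(a)]$. The explicit formulas for $W_j$ give $\|W_j(a)\|_2^2\le C\|a\|_F^2\,\mathbb E|\xi|^{2j}\le C\|a\|_F^2\,\Gamma_\lambda(y)$. ∎

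**Proof of Lemma A.3.** Let $\gamma_v=\mathcal N(v,I_d)$, whose Poincaré constant is $1$. For every fixed $v$,

$$\operatorname{Var}g(Z+V)\le\mathbb E|\nabla g(Z+V)|^2+\mathbb E\{\gamma_V(g)-\gamma_v(g)\}^2 .$$

The chi-square divergence of $\gamma_V$ from $\gamma_v$ is $e^{|V-v|^2}-1$. The last term is therefore at most $(\mathbb Ee^{|V-v|^2}-1)\,\gamma_v(|\nabla g|^2)$.

If $|v|^2\le2\mathbb E|V|^2$, then $\mathbb Ee^{|V-v|^2}\le e^{2|v|^2}\mathbb Ee^{2|V|^2}\le1.1^3$. This ball has probability at least $1/2$ under the law of $V$. Average $v$ over that law conditioned on the ball. The last term becomes at most $2(1.1^3-1)\,\mathbb E|\nabla g(Z+V)|^2\le\mathbb E|\nabla g(Z+V)|^2$. ∎
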